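\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\eps}{\epsilon}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\neigh}{\leftrightarrow}

\title{A Short Proof of the Consistency of Graph Max Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Max Shift clusters the nodes of a graph by sending each of them, repeatedly, to a neighbor of largest degree. Arias-Castro, Coda and Qiao showed that, on a random geometric graph sampled from a Morse density, it recovers the basins of attraction of the modes. We give a short, self-contained proof of their theorem. Instead of approximating trajectories, we exhaust each basin by compact sets that a single move of the algorithm cannot leave. The argument also yields almost sure convergence, consistency for every merging parameter $\tau \ge 1$, and a weaker condition on the connectivity radius in dimension $d \ge 5$.
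\end{abstract}

\section{Introduction}
\label{sec:intro}

Hill-climbing methods for clustering move each observation uphill on an estimate of the density and group the observations that arrive at the same place. Their target, following Fukunaga and Hostetler \cite{FH}, is the partition of the population into the basins of attraction of the gradient flow of the density. Versions that move along the edges of a neighborhood graph go back to Koontz, Narendra and Fukunaga \cite{KNF}; see also \cite{CGOS}. Graph Max Shift, due to Arias-Castro, Coda and Qiao \cite{ACQ}, needs nothing but the adjacency matrix, because the function it climbs is the degree. The main result of \cite{ACQ} is that this method is consistent on random geometric graphs.

The proof given there, which is the only one we know of, tracks the algorithm along its whole path. With $\eps$ denoting the connectivity radius, the path is compared over $O(1/\eps)$ moves with that of an idealized algorithm, Max Shift, which has access to the density. Max Shift is in turn compared with the gradient flow in \cite{AQ}. Each comparison requires control of accumulated errors and breaks down near the mode, where a third argument takes over. Clustering, however, depends only on where a path ends. This suggests a question:
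\begin{quote}
\textit{Can one prove that Graph Max Shift is consistent by examining just one of its moves?}
\end{quote}

One can. Take a small ball around a mode and transport it backward along the gradient flow for a fixed time. The resulting compact set fills as much of the basin as we like, and the gradient points strictly inward on its boundary. A move made near that boundary is almost parallel to the gradient, so no move leaves the set. This already keeps different basins apart. Moreover, the algorithm can stop only where the gradient is $o(\eps)$, provided $\eps$ tends to zero slowly enough. All terminal nodes in the set are then within $\eps/2$ of the mode, hence adjacent, and this keeps each basin together. The only outside tools are Bernstein's inequality, the basic limit theorems of probability, and the differentiability of the flow of a $C^1$ vector field.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:algorithm} recalls the algorithm, credits the ideas that we borrow, and states the theorem. Two by-products are noted in Section~\ref{sec:discussion}, and the proof occupies Section~\ref{sec:proofs}.

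\section{Preliminaries}
\label{sec:prelim}

Let $f$ be a compactly supported, twice continuously differentiable density on $\bbR^d$. We assume Morse regularity: $\nabla^2 f$ is nonsingular at each critical point where $f > 0$. (Nothing is required where $f = 0$; outside the support every point is a degenerate critical point.) The gradient flow $(\phi_t)$ is given by
\[
\phi_0(x) = x, \qquad \tfrac{d}{dt}\phi_t(x) = \nabla f(\phi_t(x)).
\]
As $\nabla f$ is $C^1$ and Lipschitz, the flow is defined for all $t \in \bbR$, it satisfies $\phi_{s+t} = \phi_s \circ \phi_t$, and each $\phi_t$ is a $C^1$ diffeomorphism of $\bbR^d$ \cite[Ch~2 and 6]{Teschl}.

A \emph{mode} is a local maximizer $x^*$ with $f(x^*) > 0$; the Hessian there is negative definite. Its \emph{basin} is $\{x : \phi_t(x) \to x^* \text{ as } t \to \infty\}$. Critical points, which include the zeros of $f$, are fixed by the flow. Hence the basin of $x^*$ lies in $\{f > 0\}$ and contains no critical point other than $x^*$. There may be infinitely many modes.

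The population partition is well defined thanks to the following classical fact, usually deduced from the stable manifold theorem; see \cite[Lem~2.2]{AQ}. For completeness, a direct proof is included in the Appendix.

\begin{lemma}
\label{lem:basins}
There are at most countably many modes, and their basins cover $\{f > 0\}$ up to a Lebesgue null set.
\end{lemma}

\section{Graph Max Shift}
\label{sec:algorithm}

\subsection{Description}

Let $y_1, y_2, \dots$ be iid with density $f$, and put $\cY_n = \{y_1, \dots, y_n\}$. The graph $\cG(\cY_n; \eps)$ has nodes $1, \dots, n$, and $i, j$ are neighbors, written $i \neigh j$, when $\|y_i - y_j\| \le \eps$. In particular $i \neigh i$. With $q_i = \#\{j : j \neigh i\}$ denoting the degree, each node $i$ is given a successor
\[
i^+ \in \argmax\{q_j : j \neigh i\}.
\]
The path $i, i^+, i^{++}, \dots$ is followed until it stops at a \emph{terminal node}, and nodes with the same terminal node form a cluster. The rule for breaking ties plays no role below: all we use about a terminal node is that none of its neighbors has a larger degree. In the optional \emph{merging} step, with parameter $\tau \ge 1$, terminal nodes at most $\tau$ hops apart are linked, and clusters whose terminal nodes are joined by a chain of links are united.

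\subsection{Connections to other arguments}

\subsubsection{Connection to the original proof}

From \cite{ACQ} we keep the view of the degree as a density estimate. We also keep the device for finding the direction of a move, which is to compare the successor with a sample point placed along the gradient; Lemma~\ref{lem:move}(a) is a qualitative form of their estimate, reproved here. We dispense with Max Shift and its consistency theory \cite{AQ}, with both Gr\"onwall recursions, with the analysis of the connected components of true and estimated level sets, and with the uniform bound for kernel estimators of \cite{GG}.

\subsubsection{Connection to Lyapunov methods}

The use of a Lyapunov function to confine a discretized flow is classical in numerical analysis; see Kloeden and Lorenz \cite{KL}. Filling a basin by running a small neighborhood backward in time is the trajectory reversing method of Genesio, Tartaglia and Vicino \cite{GTV}, and a related construction of Lyapunov functions appears in Chiang and Thorp \cite{CT}. Our contribution is to observe that these ideas reduce the theorem of \cite{ACQ} to an estimate for one move.

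\subsubsection{Connection to density peak clustering}

Within clustering, the closest idea that we are aware of is in Zhang and Chen \cite[App~F]{ZC}. To study a gradient-guided form of density peak clustering, they build from the flow and its hitting times a function $L$ satisfying $\nabla L^\top \nabla f = -\|\nabla f\|$ away from the mode. Their algorithm uses the positions and an estimate of the gradient, and their density is $C^3$, bounded away from zero on its support, and has finitely many critical points. Their results therefore do not cover the theorem below.

\subsection{Consistency}

Set $\bI(i,j) = 1$ if $y_i$ and $y_j$ lie in the same basin, and $\widehat\bI(i,j) = 1$ if the method puts $i$ and $j$ in the same cluster; both are $0$ otherwise. The method is \emph{weakly consistent} if the proportion of wrongly joined pairs vanishes in probability,
\begin{equation}
\label{weak}
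\tbinom{n}{2}^{-1} \#\big\{i < j : \widehat\bI(i,j) > \bI(i,j)\big\} \longrightarrow 0,
\end{equation}
and it is \emph{consistent} if, again in probability,
\begin{equation}
\label{strong}
\tbinom{n}{2}^{-1} \#\big\{i < j : \widehat\bI(i,j) \ne \bI(i,j)\big\} \longrightarrow 0.
\end{equation}

\begin{remark}
Condition \eqref{weak} says that the output asymptotically refines the population partition. This is the notion that \cite{ACQ} defines in words and uses in its proof and experiments. The corresponding display there is printed with the inequality reversed.
\end{remark}

\begin{theorem}
\label{thm:main}
Let $f$ be as in Section~\ref{sec:prelim}, and run Graph Max Shift on $\cG(\cY_n; \eps_n)$, where $\eps_n \to 0$.
\begin{enumerate}
\item[(i)] \emph{Without merging.} The method is weakly consistent whenever $n \eps_n^{d+2}/\log n \to \infty$.
\item[(ii)] \emph{With merging.} For every $\tau \ge 1$, the method is consistent whenever $n \eps_n^{d+4}/\log n \to \infty$.
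\end{enumerate}
In both cases the convergence holds almost surely.
\end{theorem}

This contains Theorem~3.3 of \cite{ACQ}. Part (i) has the same hypothesis there. Part (ii) is stated there for $\tau \ge 1/C(f)$ and $\eps_n \gg (\log n/n)^{1/\max\{d+4,\, 2d\}}$. Thus one may take $C(f) = 1$ and omit the term $2d$.

\section{Discussion}
\label{sec:discussion}

\subsection{The merging step}

Suppose that ties are broken by a fixed ordering of the nodes, say in favor of the largest index. A terminal node then maximizes the pair (degree, index) lexicographically among its neighbors, so distinct terminal nodes are never adjacent, and $\tau = 1$ merges nothing. With such a rule, Theorem~\ref{thm:main}(ii) gives consistency with no merging step at all. At the other extreme, the proof allows $\tau$ to grow with $n$ as long as $\tau \eps_n \to 0$.

\subsection{Unbounded support}

Compactness of the support is used only to ensure that $f$, $\nabla f$ and $\nabla^2 f$ are bounded, that $\nabla^2 f$ is uniformly continuous, and that $\{f \ge s\}$ is compact for $s > 0$. The theorem and its proof therefore hold for any Morse density with these properties. This is the setting of \cite{AQ}, to which an extension was anticipated in \cite{ACQ}.

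\section{Proofs}
\label{sec:proofs}

We write $\eps = \eps_n$ and assume throughout that $n\eps^{d+2}/\log n \to \infty$, as is true in both parts of the theorem. ``In case (ii)'' means that $n\eps^{d+4}/\log n \to \infty$, and ``eventually'' means almost surely for all large $n$. All $o(\cdot)$ and $O(\cdot)$ terms are uniform over the nodes under consideration. Let $\kappa_0, \kappa_1, \kappa_2$ be the suprema of $f$, $\|\nabla f\|$, $\|\nabla^2 f\|$, let $v_d$ be the volume of the unit ball, and let $N = \nabla f/\|\nabla f\|$ where $\nabla f \ne 0$.

\subsection{Preliminaries}

The algorithm only compares the degrees of nearby nodes, so we estimate the differences, across edges, of the normalized degrees
\[
\hat f_i := \frac{q_i - 1}{(n-1) v_d \eps^d}.
\]
The leading part of the bias, which is of order $\eps^2$, cancels in these differences.

\begin{lemma}
\label{lem:degree}
There is a deterministic $\eta = \eta_n$, with $\eta = o(\eps)$ in general and $\eta = o(\eps^2)$ in case (ii), such that eventually
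\begin{equation}
\label{degree}
\big|\hat f_j - \hat f_i - \nabla f(y_i)^\top (y_j - y_i)\big| \le \kappa_2 \|y_j - y_i\|^2 + \eta \qquad \text{for all } i \neigh j.
\end{equation}
\end{lemma}

\begin{proof}
Let $f_\eps(x) = \E f(x + \eps U)$, with $U$ uniform on the unit ball. Given $y_i$, the variable $q_i - 1$ is binomial with mean $(n-1) v_d \eps^d f_\eps(y_i)$, which is at most $\mu := (n-1) v_d \eps^d \kappa_0$. For a binomial $X$ with mean at most $\mu$, Bernstein's inequality gives $\P(|X - \E X| \ge t) \le 2\exp(-t^2/(3\mu))$ for $0 \le t \le \mu$. Since $\mu/\log n \to \infty$, we may take $t = 3\sqrt{\mu \log n}$, and the bound becomes $2n^{-3}$. By the union bound and the Borel--Cantelli lemma, eventually
\[
\max_i |\hat f_i - f_\eps(y_i)| \le \zeta := 3\kappa_0 \sqrt{(\log n)/\mu}.
\]
The conditions on $\eps$ say precisely that $\zeta = o(\eps)$, and that $\zeta = o(\eps^2)$ in case (ii).

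Let $\omega$ be the modulus of continuity of $\nabla^2 f$, so that $\omega(\eps) \to 0$. As $\E U = 0$,
\[
\|\nabla f_\eps(x) - \nabla f(x)\| = \big\|\E\big[\nabla f(x + \eps U) - \nabla f(x) - \eps \nabla^2 f(x) U\big]\big\| \le \eps\, \omega(\eps).
\]
Hence $f_\eps - f$ changes by at most $\eps^2 \omega(\eps)$ across an edge, and $\hat f_j - \hat f_i$ is within $\eta := 2\zeta + \eps^2\omega(\eps)$ of $f(y_j) - f(y_i)$. Taylor's formula now gives \eqref{degree}.
\end{proof}

\subsection{Results about a single move}

\begin{lemma}
\label{lem:move}
Let $K \subset \{f > 0\}$ be compact. The following hold almost surely, for the nodes $i$ with $y_i \in K$.
\begin{enumerate}
\item[(a)] If $K$ contains no critical point, then $y_{i^+} - y_i = \eps N(y_i) + o(\eps)$.
\item[(b)] In case (ii), if $i$ is terminal, then $\|\nabla f(y_i)\| = o(\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h \ge 0$ and $\alpha \ge n^{-1/(d+1)}$ be deterministic sequences with $h + \alpha \le \eps$ for large $n$. Condition on $y_i$, with $y_i \in K$ and $\nabla f(y_i) \ne 0$. The ball $\bar B(y_i + hN(y_i), \alpha)$ lies within distance $\eps$ of $y_i$, so on it $f \ge c := \frac12 \min_K f$ once $n$ is large. The probability that the other $n-1$ points all miss this ball is at most
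\[
\exp\big(-c v_d (n-1) \alpha^d\big) \le \exp\big(-\tfrac12 c v_d\, n^{1/(d+1)}\big),
\]
which remains summable after a union bound over $i$. So eventually each of these balls contains a sample point $y_j$. Then $j \neigh i$, and the definition of $i^+$ together with \eqref{degree} gives
\begin{equation}
\label{gain}
\hat f_{i^+} - \hat f_i \ \ge\ \hat f_j - \hat f_i \ \ge\ (h - \alpha)\|\nabla f(y_i)\| - \kappa_2 (h + \alpha)^2 - \eta.
\end{equation}
We apply this with two choices of $(h, \alpha)$, noting that $n^{-1/(d+1)} = o(\eps)$.

(a) Take $\alpha = n^{-1/(d+1)}$ and $h = \eps - \alpha$, and write $y_{i^+} - y_i = \eps u$, where $\|u\| \le 1$. The right side of \eqref{gain} is $\eps\|\nabla f(y_i)\| + o(\eps)$. By \eqref{degree}, the left side is $\eps \nabla f(y_i)^\top u + o(\eps)$. Since $\min_K \|\nabla f\| > 0$, we get $N(y_i)^\top u \ge 1 - o(1)$. Therefore $\|u - N(y_i)\|^2 \le 2 - 2N(y_i)^\top u = o(1)$.

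(b) Take $\alpha = \max\{n^{-1/(d+1)}, \sqrt\eta\}$, which is $o(\eps)$ in case (ii), and $h = 2\alpha$. We may assume $\nabla f(y_i) \ne 0$. At a terminal node the left side of \eqref{gain} is zero, so
\[
\|\nabla f(y_i)\| \le 9\kappa_2 \alpha + \eta/\alpha \le (9\kappa_2 + 1)\alpha = o(\eps). \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Both parts rest on the following construction.

\begin{proposition}
\label{prp:trap}
The basin of a mode $x^*$ is the union of an increasing sequence of compact neighborhoods of $x^*$, each of which, call it $D$, eventually has these properties.
\begin{enumerate}
\item[(a)] If $y_i \in D$, then $y_{i^+} \in D$.
\item[(b)] In case (ii), if $y_i \in D$ and $i$ is terminal, then $\|y_i - x^*\| \le \eps/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\nabla^2 f(x^*)$ is negative definite, there are $r, \lambda > 0$ such that
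\begin{equation}
\label{inward}
(x - x^*)^\top \nabla f(x) \le -\lambda \|x - x^*\|^2 \qquad \text{for } x \in B := \bar B(x^*, r).
\end{equation}
A flow line that meets $B$ therefore stays in $B$ and converges to $x^*$. Consequently the compact sets $\phi_{-T}(B)$, $T = 0, 1, 2, \dots$, contain $B$ and increase to the basin. Fix $T$, and put
\[
V(x) := r^{-2}\|\phi_T(x) - x^*\|^2, \qquad D := \phi_{-T}(B) = \{V \le 1\}.
\]

(a) The function $V$ is $C^1$. Differentiating $V(\phi_t(x)) = r^{-2}\|\phi_{T+t}(x) - x^*\|^2$ at $t = 0$ and using \eqref{inward}, we obtain
\[
\nabla V(x)^\top \nabla f(x) = 2r^{-2}(\phi_T(x) - x^*)^\top \nabla f(\phi_T(x)) \le -2\lambda V(x) \qquad \text{for } x \in D.
\]
So on the compact shell $S := \{1/2 \le V \le 1\}$ we have $\nabla f \ne 0$ and $\nabla V^\top N \le -\lambda/\kappa_1$. Moves have length at most $\eps$, and $\nabla V$ is bounded and uniformly continuous on bounded sets. Hence, for $y_i \in D$,
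\[
V(y_{i^+}) = V(y_i) + \nabla V(y_i)^\top (y_{i^+} - y_i) + o(\eps) \le
\begin{cases}
1 - \lambda\eps/\kappa_1 + o(\eps) & \text{if } y_i \in S, \\
1/2 + O(\eps) & \text{otherwise},
\end{cases}
\]
where the first line uses Lemma~\ref{lem:move}(a) with $K = S$. Eventually both bounds are below $1$.

(b) By \eqref{inward}, $\|\nabla f(x)\| \ge \lambda \|x - x^*\|$ on $B$. As $D$ is compact and has no critical point besides $x^*$, the same bound holds on all of $D$ with a smaller positive constant. Lemma~\ref{lem:move}(b) with $K = D$ then gives $\|y_i - x^*\| = o(\eps)$.
\end{proof}

Now fix $p > 0$. By Lemma~\ref{lem:basins}, we can choose finitely many distinct modes $x_1^*, \dots, x_m^*$, and corresponding sets $D_1, \dots, D_m$ from Proposition~\ref{prp:trap}, whose union $\Omega$ satisfies $\int_\Omega f \ge 1 - p$. These sets lie in different basins, so two points of $\Omega$ share a basin exactly when they lie in the same $D_k$. By the strong law of large numbers, the proportion of pairs with a point outside $\Omega$ converges almost surely to a limit of at most $2p$. Since $p$ can be sent to zero along a sequence, it remains to show that eventually no pair with both points in $\Omega$ is counted in \eqref{weak}, for (i), or in \eqref{strong}, for (ii).

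\subsubsection{Proof of \emph{(i)}}

By Proposition~\ref{prp:trap}(a), eventually every path that starts in $D_k$ ends in $D_k$. Nodes located in different sets $D_k$ thus have different terminal nodes, and are not clustered together. \qed

\subsubsection{Proof of \emph{(ii)}}

Let $M_k$ be the set of terminal nodes located in $D_k$. As before, eventually every path that starts in $D_k$ ends in $M_k$. By Proposition~\ref{prp:trap}(b), the nodes of $M_k$ are eventually within $\eps/2$ of $x_k^*$. They are then pairwise adjacent, and their clusters are merged.

Any other terminal node lies outside $D_k$, which contains a fixed ball $\bar B(x_k^*, r_k)$. For large $n$, its distance to each node of $M_k$ exceeds $r_k - \eps/2 > \tau\eps$, so it is more than $\tau$ hops away. Hence no link, and no chain of links, leaves $M_k$. Two nodes located in $\Omega$ are therefore clustered together exactly when they lie in the same $D_k$. \qed

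\appendix

\section{Proof of Lemma~\ref{lem:basins}}

Both steps are standard; the second is the cone argument that underlies the stable manifold theorem.

Nondegenerate critical points are isolated. So there are finitely many in each compact set $\{f \ge s\}$, $s > 0$, and at most countably many in $\{f > 0\}$. Suppose $f(x) > 0$. The function $\frac{d}{dt} f(\phi_t(x)) = \|\nabla f(\phi_t(x))\|^2$ is nonnegative, Lipschitz, and integrable on $[0, \infty)$, and so tends to zero. The flow line thus stays in $\{f \ge f(x)\}$ and approaches the finite set of critical points there. Being continuous, it converges to one of them.

It remains to show that a critical point $z$ with $f(z) > 0$ that is not a mode attracts only a null set. The matrix $H = \nabla^2 f(z)$ has an eigenvector $e$ with a positive eigenvalue. As $H^2$ is positive definite, there are $c > 0$ and a closed ball $B$ centered at $z$ such that $w^\top H \nabla^2 f(u) w \ge c\|w\|^2$ for all $u \in B$ and $w \in \bbR^d$. Consider the closed set $W = \{x : \phi_t(x) \in B \text{ for all } t \ge 0\}$. For $x, x' \in W$, put $w = \phi_t(x) - \phi_t(x')$ and $Q = w^\top H w$. Then
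\[
\dot Q = 2\int_0^1 w^\top H\, \nabla^2 f\big(\phi_t(x') + s w\big)\, w \, ds \ \ge\ 2c\|w\|^2 \ \ge\ \frac{2c}{\|H\|}\, Q.
\]
Since $Q$ is bounded for $t \ge 0$, this forces $Q(0) \le 0$, so $x - x'$ is not a nonzero multiple of $e$. Thus $W$ meets each line parallel to $e$ at most once, and it is null by Fubini's theorem. Every point attracted to $z$ belongs to $\bigcup_{k \in \mathbb{N}} \phi_{-k}(W)$, which is null because each $\phi_{-k}$ is $C^1$. \qed

\end{document}
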